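\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Extrinsic Equivariance for Every Compact Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model symmetry is extrinsic when it carries data outside the data distribution. Such a symmetry forces no approximation error, yet it is harmless in some tasks and harmful in others. We determine its cost for invariant models on data in generic position, for every compact group $G\le \mathrm{O}(n)$. We measure the cost by the factor by which invariance inflates the Lipschitz constant of a model or shrinks its margin. This factor is governed by one number, the \emph{spread} $D$ of $G$, which is half the mean squared distance between the orbits of two independent Gaussian vectors. For data of dimension up to about $D/\log(2n/D)$, and apart from an unavoidable sign ambiguity, the factor is at most $(1+o(1))\sqrt{n/D}$. The bound holds at all scales, and two orthogonal data points already attain it. We also show that a random affine perturbation of size $\delta$ removes all incorrect equivariance from arbitrary low-dimensional data and leaves a factor $O(\delta^{-1}\sqrt{n/D})$. Finally, we prove an error lower bound that remains positive when the symmetry is purely extrinsic. The main tool is a comparison principle for Gaussian measures on orbit spaces, derived from Caffarelli's contraction theorem.
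\end{abstract}

\section{Introduction}

Equivariant networks~\cite{cohen} are often applied to data that do not share their symmetry. \citet{surprising,general} call a model symmetry \emph{correct} at a data point if it produces another data point with the matching label, \emph{incorrect} if it produces one with a conflicting label, and \emph{extrinsic} if it leaves the data distribution. Incorrect equivariance forces an error, which is computed in~\cite{general}. Extrinsic equivariance forces none. The same paper nevertheless exhibits tasks where it hurts, and leaves open when this happens and what the constraint does to the decision boundary.

Consider two datasets, each recorded in a fixed order. In the first, a sample is a list of $N$ points in $\R^3$. In the second, it is an $N\times N$ table of pairwise measurements. Suppose that both are fitted by models invariant to permutations of the $N$ indices. For low-dimensional data in generic position, the symmetry is purely extrinsic in both cases. The groups are the same, neither reduces the dimension of the input space, and the error bounds of~\cite{general} vanish. We will see that invariance is essentially free for the tables, while for the lists it makes the model steeper by a factor of order $N^{1/3}$. What property of a group action decides this?

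We show that it is the \emph{spread}
\[
D=\tfrac12\,\E\min_{g\in G}|Z-gZ'|^2,
\]
where $Z,Z'$ are independent standard Gaussian vectors in the input space $\R^n$.

The paper has four contributions. The first and main one is a sharp law for data in generic position (Theorem~\ref{thm:generic} and Corollary~\ref{cor:price}). Passing to orbits shrinks no distance by more than a factor $(1+o(1))\sqrt{n/D}$, up to the sign of the input, and this factor is attained. The same factor bounds the growth of Lipschitz constants and the loss of margin. The group may be finite or continuous, and no constant in the theorem depends on it.

Second, we treat data in arbitrary position, where the symmetry may be incorrect. After one small random affine perturbation, no incorrect equivariance remains, and the spread again bounds the cost (Theorem~\ref{thm:smoothed}).

Third, we prove an error lower bound for extrinsic equivariance (Theorem~\ref{thm:lower}). On normalized data in generic position, an invariant model with Lipschitz constant $o(\sqrt{n/D})$ does asymptotically no better than a constant.

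Fourth, we evaluate the spread for common groups (Section~\ref{sec:examples}). It depends on neither the density nor the labels, and a single alignment of two noise vectors estimates $\sqrt D$ to within an additive constant.

\section{Related Work}

\textbf{Symmetry Mismatch.} The error bounds of~\cite{surprising,general} have been complemented by results on approximate equivariance~\cite{petrache} and calibration~\cite{berman}. \citet{shao} show that data augmentation can be suboptimal in PAC learning. \citet{lawrence} find that standard benchmarks are far from symmetric in distribution, and prove that augmentation can hurt in ridge regression. Fixed auxiliary inputs have been used to break the symmetry of a model on purpose~\cite{goel}. Our work quantifies the harm for all Lipschitz models and all compact groups. Its perturbation model follows the idea of smoothed analysis~\cite{spielman}.

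\textbf{Recovering a Signal from Its Orbit.} \citet{transversality} prove that a generic semi-algebraic set of small enough dimension meets each orbit of a compact group at most once up to sign. For permutations, this question is known as unlabeled sensing~\cite{unlabeled}. \citet{amir} strengthen uniqueness to a bi-Lipschitz bound for products of orthogonal groups. Their argument uses compactness and does not estimate the constants.

Quantitative bounds are known in phase retrieval~\cite{saving,eldar}. The closest result to ours is due to \citet{xia}. They show that the condition number of $x\mapsto(|\ip{a_i}{x}|)_{i\le n}$ on $\R^k$, with Gaussian $a_i$, is within $\eps$ of $\sqrt{\pi/(\pi-2)}$ once $n\ge Ck\eps^{-2}\log(1/\eps)$. They also treat complex matrices. Their real Gaussian result is the case $G=\{\pm1\}^n$ of our law, with the same number of measurements. We know of no earlier sharp bound for general groups. A separate line of work embeds the whole orbit space in a Hilbert space~\cite{bilip,distortion}, whereas we study the map from the data into the orbit space.

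\textbf{Techniques.} We rely on Caffarelli's contraction theorem~\cite{caffarelli} and the familiar fact that optimal transport maps inherit symmetries. The convex functions $y\mapsto\max_g\ip{gy}{z}$ are the max filters of~\cite{maxfilter}. The quantity $q(u)$ in Appendix~\ref{app:cells} is a rescaled Fisher information of the orbit recovery model~\cite{fan}, and Lemma~\ref{lem:resample}(i) is the usual identity for a posterior sample. Appendix~\ref{app:propagation} uses semiconcavity of distance functions in the manner of Alexandrov geometry~\cite{bgp}.

\section{Preliminaries}

\paragraph{Problem Statement.}
The data lie in a set $X\subset\R^n$ and are labeled by a function $f$. A compact group $G\le\mathrm{O}(n)$ acts on $\R^n$, and a model $h$ is required to satisfy $h(gx)=h(x)$. As in~\cite{general}, we place no restriction on the architecture. A pair $(x,g)$ with $x\in X$ is extrinsic if $gx\notin X$. Otherwise it is correct or incorrect according to whether $f(gx)=f(x)$. The \emph{orbit distance}
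\[
d(a,b)=\min_{g\in G}|a-gb|
\]
is a pseudometric, and an invariant $L$-Lipschitz model satisfies $|h(a)-h(b)|\le L\,d(a,b)$.

Throughout, $Z,Z'$ are independent standard Gaussian vectors in $\R^n$, and $dg$ is the Haar probability measure. A Gaussian matrix has independent $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line. The standard results that we use are stated in Appendix~\ref{app:tools}.

\subsection{The Price of Invariance}

\begin{definition}[Price]
The price of $G$ on $X$ is $\kappa(X)=\sup_{a\ne b\in X}|a-b|/d(a,b)$.
\end{definition}

If the price is finite, then $gx\in X$ forces $gx=x$. Every pair $(x,g)$ is then extrinsic or trivially correct, and the bounds of~\cite{general} for invariant models are zero. The price measures the cost that remains.

\begin{proposition}\label{prop:meaning}
Suppose that $\kappa=\kappa(X)$ is finite.
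\begin{enumerate}
\item[(i)] Every $1$-Lipschitz $f\colon X\to\R^j$ agrees on $X$ with an invariant $\kappa$-Lipschitz model. No smaller constant works for all $f$, or even for all linear $f$.
\item[(ii)] If points of $X$ with different labels are at least $2\mu$ apart, then some invariant classifier is correct on $X$ and keeps its decision boundary at distance at least $\mu/\kappa$ from $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $|f(a)-f(b)|\le\kappa|ga-g'b|$ for all $g,g'\in G$, the rule $ga\mapsto f(a)$ defines a $\kappa$-Lipschitz function on $GX$. Extend it to $\R^n$ by Kirszbraun's theorem and average over $G$. Conversely, given $a\neq b$, some $1$-Lipschitz linear $f$ has $|f(a)-f(b)|=|a-b|$, and fitting it requires $L\ge|a-b|/d(a,b)$. For (ii), the sets of points at orbit distance less than $\mu/\kappa$ from the various classes are invariant and disjoint. Give each the label of its class.
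\end{proof}

\subsection{Spread and Complexity}

\begin{definition}[Spread]
The spread of $G$ is $D=\frac12\E\,d(Z,Z')^2=n-\E\max_{g\in G}\ip{Z}{gZ'}$.
\end{definition}

We have $0<D\le n$, with $D=n$ for the trivial group.

\begin{definition}[Complexity]
For $S\subset\R^m$, let $S^\sharp$ be the set of unit vectors that lie in $\operatorname{span}\{x,y\}$ for some $x,y\in S$. We say that $S$ has complexity $k\ge1$ if, for every $\eta\in(0,1]$, the set $S^\sharp$ can be covered by at most $(3/\eta)^k$ balls of radius $\eta$.
\end{definition}

\begin{example}
Any subset of a $k$-dimensional subspace has complexity $k$. Any subset of a union of $M$ subspaces of dimension $j$ has complexity $2j+2\log M$. This covers finite datasets, sparse signals, and outputs of ReLU generators.
\end{example}

\section{Upper Bounds on the Price from the Spread}

\subsection{A Comparison Principle}

The spread describes Gaussian noise centered at the origin, while nearby data points differ by noise centered elsewhere. The geometry of the orbits can vary drastically from place to place. The following lemma says that the origin is always the worst case.

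\begin{lemma}\label{lem:comparison}
For every $u\in\R^n$ and $t\ge0$,
\begin{equation}\label{eq:domination}
\Pr\big(d(u+Z,u+Z')\le t\big)\le\Pr\big(d(Z,Z')\le t\big).
\end{equation}
Moreover, if $D\ge12$, then $\E\,d(z,u+Z)\ge\sqrt D/2$ for all $z,u\in\R^n$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $g(u+Z)$, where $g$ is Haar distributed and independent of $Z$. Its density is proportional to $e^{-\varphi}$, where
\[
\varphi(x)=\tfrac12|x|^2-\log\int_G e^{\ip{gu}{x}}\,dg.
\]
The logarithm of the integral is smooth and convex, so $\nabla^2\varphi\preceq I$. By Caffarelli's theorem, the Brenier map $T$ from $\nu$ to the standard Gaussian measure is $1$-Lipschitz.

Both measures are invariant. Hence, for each $g\in G$, the map $g^{-1}Tg$ is also the gradient of a convex function carrying one to the other. Uniqueness and continuity give $Tg=gT$. It follows that $d(Ta,Tb)\le d(a,b)$, and that the orbit of $T(u+Z)$ has the same law as the orbit of $Z$. This proves~\eqref{eq:domination}.

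By the triangle inequality, \eqref{eq:domination} and~\eqref{eq:conc},
\[
2\,\E\,d(z,u+Z)\ge\E\,d(u+Z,u+Z')\ge\E\,d(Z,Z')\ge\sqrt2(\sqrt D-1)\ge\sqrt D.\qedhere
\]
\end{proof}

\subsection{Data in Generic Position}

We put a set $S\subset\R^m$ in generic position by observing it as $X=AS/\sqrt n$, where $A$ is an $n\times m$ Gaussian matrix. Since $G$ may contain $-I$, the points $x$ and $-x$ cannot in general be separated.

\begin{theorem}\label{thm:generic}
There is an absolute constant $c>0$ with the following property. Let $G\le\mathrm O(n)$ be compact, let $S\subset\R^m$ have complexity $k$, let $0<\eps\le1/2$, and suppose that
\begin{equation}\label{eq:hyp}
k\log\frac{n}{\eps D}\le c\,\eps^2D.
\end{equation}
Then with probability at least $1-e^{-c\eps^2D}$, all $x,y\in S$ satisfy
\begin{gather}
d(Ax,Ay)\ge(1-\eps)\sqrt D\,\min\{|x-y|,|x+y|\},\label{eq:main}\\
(1-\eps)\sqrt n\,|x-y|\le|Ax-Ay|\le(1+\eps)\sqrt n\,|x-y|.\label{eq:isometry}
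\end{gather}
If $S$ is finite and has at least two points, \eqref{eq:hyp} may be replaced by $\log|S|\le c\eps^2D$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Lemma~\ref{lem:comparison} handles any fixed pair, and a net handles all pairs that are not too close. The difficulty lies with arbitrarily close pairs, which no finite net resolves and near which the orbit space may be singular. We show that, with overwhelming probability, the Voronoi cell of a random point within its own orbit is large around that point (Appendix~\ref{app:cells}). The cell then supplies an invariant function that decreases at rate about $\sqrt D$ along the data. Semiconcavity carries this rate down to every smaller scale (Appendix~\ref{app:propagation}).

The sign ambiguity disappears when inner products are nonnegative, as they are for vectors of pixel intensities.

\begin{corollary}\label{cor:price}
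In Theorem~\ref{thm:generic}, suppose that $\ip xy\ge0$ for all $x,y\in S$. With probability at least $1-2e^{-c\eps^2D}$,
\[
\kappa(X)\le(1+4\eps)\sqrt{n/D},
\]
and, if $S$ contains two orthogonal points of the same positive length,
\[
\kappa(X)\ge(1-2\eps)\sqrt{n/D}.
\]
\end{corollary}

\begin{proof}
For the upper bound, divide~\eqref{eq:isometry} by~\eqref{eq:main}. For a fixed orthogonal pair of equal length, $d(Ax,Ay)/|x-y|$ has the law of $d(Z,Z')/\sqrt2$. By~\eqref{eq:conc}, it is at most $(1+\eps)\sqrt D$ except with probability $e^{-\eps^2D/2}$. Combine this with~\eqref{eq:isometry}.
\end{proof}

\begin{example}[The complexity condition is optimal up to the logarithm]
Let $\mathrm O(N)^j$ act blockwise on $\R^{jN}$. Then $D$ is $j$ times the variance of a $\chi_N$ variable, so $D\asymp j$ for every $N$. The orbit space is $[0,\infty)^j$, into which no nonempty open subset of $\R^{j+1}$ injects continuously. Thus~\eqref{eq:main} fails for $S=\R^{j+1}$, whatever the matrix $A$.
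\end{example}

\subsection{Perturbed Data in Arbitrary Position}

Now let the data sit anywhere in the unit ball, with any mixture of correct, incorrect, and extrinsic pairs. We apply one random affine distortion to the whole dataset, as a slightly miscalibrated sensor would:
\[
P(x)=x+\frac{\delta}{\sqrt n}(Ax+b).
\]
Here $0<\delta\le1$, and $[A\;\,b]$ is an $n\times(n+1)$ Gaussian matrix.

\begin{theorem}\label{thm:smoothed}
There is an absolute constant $c>0$ with the following property. Let $G\le\mathrm O(n)$ be compact, and let $S$ be a subset of the unit ball of $\R^n$ with complexity $k$, where $k\log\frac{2n}{\delta D}\le cD$. With probability at least $1-e^{-cD}$, all $x,y\in S$ satisfy $|P(x)-x|\le2\delta$ and
\[
c\,\delta\sqrt{D/n}\;|x-y|\le d(P(x),P(y))\le|P(x)-P(y)|\le3|x-y|.
\]
In particular, no labeling of $P(S)$ has an incorrect pair, and $\kappa(P(S))\le C\delta^{-1}\sqrt{n/D}$.
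\end{theorem}

The proof is also in Appendix~\ref{app:main}. The order $1/\delta$ cannot be improved, because two distinct points of $S$ in one orbit end up at orbit distance at most $4\delta$. For low-complexity data, the error forced by incorrect equivariance is therefore fragile. When $D\asymp n$, a distortion of size $\delta$ replaces it by a factor $O(1/\delta)$ in the Lipschitz constant.

\section{Harmful Extrinsic Equivariance}

Corollary~\ref{cor:price} shows that some task pays the full price. On normalized data, every task with non-negligible variance requires a Lipschitz constant of order $\sqrt{n/D}$. Let $p$ be any probability measure on the unit sphere of $\R^m$. For square-integrable $f$ with values in $\R^j$, write
\[
\err(h)=\E_{x\sim p}\big|h(Ax/\sqrt n)-f(x)\big|^2,\qquad
\mathbb V_p[f]=\E_p|f-\E_pf|^2.
\]

\begin{theorem}\label{thm:lower}
Let $t\ge0$. With probability at least $1-e^{-t^2/2}$ over $A$, every $f$ and every invariant $L$-Lipschitz model $h$ satisfy
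\[
\sqrt{\err(h)}\ge\sqrt{\mathbb V_p[f]}-L\,\frac{\sqrt{2D}+t}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
By the definition of $D$, some $z$ has $\E\,d(Z,z)^2\le2D$. The function $F(A)=(\E_p\,d(Ax,z)^2)^{1/2}$ is $1$-Lipschitz in the Frobenius norm, and $\E F^2\le2D$. By~\eqref{eq:conc}, $F\le\sqrt{2D}+t$ with the stated probability. In $L^2(p)$, the function $x\mapsto h(Ax/\sqrt n)$ is within $LF/\sqrt n$ of the constant $h(z/\sqrt n)$. The function $f$ is at distance at least $\sqrt{\mathbb V_p[f]}$ from every constant.
\end{proof}

The upper and lower bounds give a dichotomy for data in generic position. If $D\ge\beta n$ for a fixed $\beta>0$, the price stays bounded on data whose complexity is a small constant times $n$. If $D=o(n)$, it is unbounded already on two points.

\section{Examples}\label{sec:examples}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Group action & $n$ & Spread $D$ & $\sqrt{n/D}$\\
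\midrule
Finite group with $\log|G|=o(n)$ & $n$ & $(1-o(1))n$ & $1+o(1)$\\
$\mathrm O(j)$ on $N\gg j$ points in $\R^j$ & $jN$ & $(1-o(1))n$ & $1+o(1)$\\
Sign changes of coordinates & $n$ & $(1-2/\pi)n$ & $\sqrt{\pi/(\pi-2)}$\\
Permutations of $N$ points in $\R^j$, fixed $j\ge3$ & $jN$ & $\asymp N^{1-2/j}$ & $\asymp N^{1/j}$\\
Permutations of $N$ points in $\R^2$ & $2N$ & $\asymp\log^2N$ & $\asymp\sqrt N/\log N$\\
Permutations of $N$ numbers & $N$ & $\asymp\log\log N$ & $\asymp\sqrt{N/\log\log N}$\\
\bottomrule
\end{tabular}
\caption{The spread of common group actions. In the last row~\eqref{eq:hyp} fails, so the upper bound on the price is available only in its finite-set form.}
\label{tab:spread}
\end{table}

\textbf{Harmless Actions.} For a finite group, the bound on a maximum of Gaussians gives $D\ge n-\sqrt{2n\log|G|}$. The first row of Table~\ref{tab:spread} thus covers quarter turns, flips and cyclic translations of images. It also covers index permutations of $N\times N$ tables, where $\log|G|\le N\log N$ and $n=N^2$.

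For the second row, view $Z,Z'$ as $j\times N$ matrices. Then $n-D$ is the expected nuclear norm of $Z'Z^\top$, which is at most $\sqrt j\,\E\|Z'Z^\top\|_F\le n\sqrt{j/N}$. For sign changes, $n-D=\sum_i\E|Z_iZ_i'|=2n/\pi$.

\textbf{Harmful Actions.} For permutations of points, $d(Z,Z')^2/N$ is the squared $2$-Wasserstein distance between two empirical Gaussian measures. By convexity and the triangle inequality, its mean is within a factor $4$ of the mean squared distance from one empirical measure to the Gaussian. The last three rows follow from the known rates for that distance. These are due to Ledoux and Zhu for $j\ge3$, to Ledoux and to Talagrand for $j=2$, and to Bobkov and Ledoux for $j=1$; see~\cite[Theorem~1, (1.4), (1.5)]{ledoux}. The case $j=3$ gives the factor $N^{1/3}$ of the introduction.

\section{Discussion}

For low-complexity data in generic position, the harm done by an extrinsic symmetry is determined by the spread of the group. The worst-case factor is $\sqrt{n/D}$, and the same quantity controls arbitrary low-complexity data after a small perturbation.

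The results have several limits. They concern invariant models, and nontrivial output representations impose further constraints. They measure Lipschitz constants and margins, which do not determine network size or training time. They do not explain the gains that extrinsic equivariance can bring when the task has a latent symmetry. The upper bounds need $k\ll D$, so they do not cover the three-dimensional examples of~\cite{general}. Finally, we do not know whether the logarithm in~\eqref{eq:hyp} can be removed.

\appendix

\section{Standard Tools}\label{app:tools}

\paragraph{Concentration \cite{blm}.}
Let $F$ be a $1$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}F\le1$, and each of the events $F\ge\E F+t$ and $F\le\E F-t$ has probability at most $e^{-t^2/2}$. If $F\ge0$ and $M=(\E F^2)^{1/2}$, it follows that
\begin{equation}\label{eq:conc}
\E F\ge M-1,\qquad \Pr(F\ge M+t)\le e^{-t^2/2},\qquad\Pr(F\le M-1-t)\le e^{-t^2/2}.
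\end{equation}
This applies to $F=d(Z,Z')/\sqrt2$, with $M=\sqrt D$.

\paragraph{Gaussian Width.}
For a bounded set $U$, let $\omega(U)=\E\sup_{x\in U}\ip x\Gamma$, where $\Gamma$ is standard Gaussian, and let $\mathcal N(U,\eta)$ be the covering number. Dudley's inequality states that $\omega(U)\le C\int_0^{\operatorname{diam}U}\sqrt{\log\mathcal N(U,\eta)}\,d\eta$. Sudakov's inequality states that $\omega(U)\ge c\eta\sqrt{\log M}$ if $U$ contains $M$ points at mutual distance at least $\eta$; see~\cite{blm} for both. For a Gaussian matrix $A$ with $n$ rows, the deviation inequality of~\cite{liaw} gives, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:deviation}
\sup_{x\in U}\big||Ax|-\sqrt n|x|\big|\le C\Big(\omega(U)+t\sup_{x\in U}|x|\Big).
\end{equation}

\paragraph{Optimal Transport.}
Between two probability densities on $\R^n$ there is an almost everywhere unique transport map that is the gradient of a convex function, called the Brenier map. Caffarelli's theorem~\cite{caffarelli}, in the form stated in~\cite{chewi}, says that the Brenier map from $e^{-\varphi}dx$ to $e^{-\psi}dx$ is $1$-Lipschitz if $\varphi,\psi$ are smooth on $\R^n$ and $\nabla^2\varphi\preceq I\preceq\nabla^2\psi$. Any $1$-Lipschitz gradient $T$ of a convex function satisfies~\cite{baillon}
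\begin{equation}\label{eq:cocoercive}
\ip{Ta-Tb}{a-b}\ge|Ta-Tb|^2.
\end{equation}

\section{Voronoi Cells Are Large}\label{app:cells}

The Voronoi cell of $u$ within its orbit is
\[
V_u=\{z: d(z,u)=|z-u|\}=\{z:\ip z{gu-u}\le0\text{ for all }g\in G\}.
\]
It is a closed convex cone containing $u$. We measure the extent of a closed convex set $K\ni0$ in the direction $w$ by
\[
\Lambda_K(w)=\max_{\zeta\in K}\big(2\ip\zeta w-|\zeta|^2\big)=|w|^2-\dist(w,K)^2.
\]
The function $\sqrt{\Lambda_K}$ is $1$-Lipschitz. Indeed, if $\zeta$ is the projection of $w$ onto $K$, then $\nabla\Lambda_K(w)=2\zeta$. Since $0\in K$, we have $\ip w\zeta\ge|\zeta|^2$, and so $\Lambda_K(w)\ge|\zeta|^2$.

\subsection{Every Cell Is Large Around Its Barycenter}

Let $H(y)=\E\max_g\ip{gy}{Z}$. This function is convex and $\sqrt n$-Lipschitz, and hence differentiable almost everywhere. Let $F(y)=(\E\,d(y,Z)^2)^{1/2}$, which is $1$-Lipschitz.

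\begin{lemma}\label{lem:cell}
If $H$ is differentiable at $y$, then $\nabla H(y)\in V_y$, $|\nabla H(y)-y|\le F(y)$, and
\[
\E\,\Lambda_{V_y-\nabla H(y)}(Z)\ge D.
\]
\end{lemma}

\begin{proof}
Fix $\beta>0$. Given $Z$, draw $g\in G$ with density proportional to $e^{\beta\ip{gZ}{y}}$. With respect to the Gaussian measure, the law of $gZ$ has density
\[
x\longmapsto e^{\beta\ip xy}\Big/\int_Ge^{\beta\ip{gx}{y}}\,dg.
\]
This density is smooth and log-concave. By Caffarelli's theorem, $gZ$ has the law of $T_\beta(Z)$, where $T_\beta$ is a $1$-Lipschitz gradient of a convex function.

Since $\E|T_\beta(Z)|^2=n$, we have $|T_\beta(0)|\le2\sqrt n$. Along a sequence $\beta\to\infty$, the maps $T_\beta$ therefore converge locally uniformly to a map $T$ satisfying~\eqref{eq:cocoercive}. Put $Y=T(Z)$. By dominated convergence, the orbit of $Y$ has the same law as the orbit of $Z$. Also $\E\ip Yy=H(y)$, since the conditional mean of $\ip{gZ}{y}$ given $Z$ tends to its maximum over $G$ as $\beta\to\infty$.

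For every $y'$ we have $\ip Y{y'}\le\max_g\ip Y{gy'}$, and the right side has mean $H(y')$. At $y'=y$ the two means agree. Thus $Y\in V_y$ almost surely, and $\E Y$ is a subgradient of $H$ at $y$. Hence $\nabla H(y)=\E Y\in V_y$, and
\[
|\nabla H(y)-y|^2\le\E|Y-y|^2=\E\,d(Y,y)^2=F(y)^2.
\]
Finally, put $\zeta=Y-\E Y$ and $Y'=T(Z')$. Then $2\,\E|\zeta|^2=\E|Y-Y'|^2\ge\E\,d(Y,Y')^2=2D$. Taking expectations in~\eqref{eq:cocoercive} at $(Z,Z')$ gives $\E\ip\zeta Z\ge\E|\zeta|^2$. Therefore $\E[2\ip\zeta Z-|\zeta|^2]\ge D$.
\end{proof}

\subsection{Resampling Within an Orbit}

We need $V_u$ to be large around $u$ itself. Fix $\sigma\in(0,1]$ and put
\[
K_u=(V_u-u)/\sigma=V_u-u/\sigma.
\]
For $\lambda\ge1$ we have $K_{\lambda u}=\lambda K_u\supset K_u$.

For fixed $u$, let $y=u+\sigma Z$. Given $Z$, draw $g\in G$ with density proportional to $e^{\ip{gy}{u}/\sigma^2}$, and define $Z^*$ by $gy=u+\sigma Z^*$. Set
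\[
s=\E[Z^*\mid Z],\qquad q(u)=\E|s|^2.
\]

\begin{lemma}\label{lem:resample}
For every fixed $u$, the following hold.
\begin{enumerate}
\item[(i)] $Z^*$ is standard Gaussian, $\E s=0$, and $\E\ip sZ=q(u)$.
\item[(ii)] $\E\,\Lambda_{K_u}(w_0+\tau Z)\ge\tau^2q(u)$ for all $w_0\in\R^n$ and $\tau\in(0,1]$.
\item[(iii)] $\ip z{s-Z}\le0$ for all $z\in V_y$.
\item[(iv)] $q(u)\ge\E\big[\Lambda_{V_y-\nabla H(y)}(-Z)-4\ip{\nabla H(y)-y}{Z}\big]-4\sigma n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\phi$ be the density of $y$, and let $\bar\phi(y)=\int\phi(gy)\,dg$. Given $y$, the density of $g$ is $\phi(gy)/\bar\phi(y)$. So $gy$ has density $y'\mapsto\int\phi(g^{-1}y')\phi(y')/\bar\phi(y')\,dg=\phi(y')$. Hence $Z^*$ is standard Gaussian and $\E s=0$. Next,
\begin{equation}\label{eq:barycenter}
u+\sigma s=\nabla\Psi_y(u),\qquad\text{where }\Psi_y(x)=\sigma^2\log\int_Ge^{\ip{gy}{x}/\sigma^2}dg.
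\end{equation}
This depends only on the orbit of $y$, so $s(Z^*)=s(Z)$. Therefore
\[
\E\ip{s(Z)}{Z}=\E\ip{s(Z^*)}{Z^*}=\E\ip{s(Z)}{Z^*}=\E|s|^2.
\]

(ii) The function $\Psi_y$ is convex and invariant. For every $g\in G$, this gives $0=\Psi_y(gu)-\Psi_y(u)\ge\ip{\nabla\Psi_y(u)}{gu-u}$. By~\eqref{eq:barycenter}, $s\in K_u$, and hence $\tau s\in K_u$. Take $\zeta=\tau s$ in the definition of $\Lambda_{K_u}$ and use (i).

(iii) We have $\sigma\ip z{Z^*-Z}=\ip z{gy-y}\le0$. Take the expectation given $Z$.

(iv) Almost surely $H$ is differentiable at $y$. For $\zeta\in V_y-\nabla H(y)$, part (iii) gives
\[
|s|^2\ge-2\ip\zeta s-|\zeta|^2\ge2\ip\zeta{-Z}-|\zeta|^2-2\ip{\nabla H(y)}{Z-s}.
\]
Maximizing over $\zeta$ and taking expectations,
\[
q(u)\ge\E\,\Lambda_{V_y-\nabla H(y)}(-Z)-2\,\E\ip{\nabla H(y)}{Z-Z^*}.
\]
By convexity, $H(u-\sigma Z^*)\ge H(y)-\sigma\ip{\nabla H(y)}{Z+Z^*}$. The vectors $u-\sigma Z^*$ and $y$ have the same law, so $-\E\ip{\nabla H(y)}{Z^*}\le\E\ip{\nabla H(y)}{Z}$. The claim follows because $\E\ip yZ=\sigma n$.
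\end{proof}

\subsection{Most Cells Are Large Around Their Own Point}

The quantity $q(u)$ can vanish, for instance at $u=0$ when $-I\in G$. Small values are, however, exponentially rare.

\begin{lemma}\label{lem:q}
There are absolute constants $\eps_0,c_0>0$ with the following property. Let $0<\eps\le\eps_0$ and $\sigma=\eps D/n$, and suppose that $\eps^2D\ge8\log\frac n{\eps D}$. Let $u\sim N(u_0,I)$. Then each of the following holds with probability at least $1-Ce^{-c\eps^2D}$.
\begin{enumerate}
\item[(a)] If $u_0=0$, then $q(u)\ge(1-C\eps)D$.
\item[(b)] For arbitrary $u_0$, we have $q(u)\ge c_0^2D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\eps_0\le1/4$. The hypothesis gives $\eps\sqrt D\ge1$, so $D$ exceeds any given absolute constant if $\eps_0$ is small. Let $Z$ be independent of $u$, and let $y=u+\sigma Z$. The vector
\[
Z^\perp=\frac{Z-\sigma(u-u_0)}{\sqrt{1+\sigma^2}}
\]
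is standard Gaussian and independent of $y$. Except with probability $2e^{-n/2}$, both $|Z|$ and $|u-u_0|$ are at most $2\sqrt n$. Since $\sigma\sqrt n\le\eps\sqrt D$, we then have
\begin{equation}\label{eq:reverse}
|y-u|\le2\eps\sqrt D,\qquad|Z-Z^\perp|\le\sigma(|Z|+|u-u_0|)\le4\eps\sqrt D.
\end{equation}

(a) Write $K=V_y-\nabla H(y)$ and $\Xi=\Lambda_K(-Z)-4\ip{\nabla H(y)-y}{Z}$. Each of the inequalities
\begin{gather*}
F(u)\le3\sqrt D,\qquad \sqrt{\Lambda_K(-Z^\perp)}\ge(1-2\eps)\sqrt D,\\
\ip{\nabla H(y)-y}{Z^\perp}\le\eps\sqrt D\,|\nabla H(y)-y|
\end{gather*}
fails with probability at most $e^{-\eps^2D/2}$. For the first, use $\E F(u)^2=2D$ and~\eqref{eq:conc}. For the second, condition on $y$ and use Lemma~\ref{lem:cell} and~\eqref{eq:conc}. The third is a Gaussian tail bound given $y$.

When these inequalities and~\eqref{eq:reverse} hold, $|\nabla H(y)-y|\le F(y)\le4\sqrt D$. Consequently $\ip{\nabla H(y)-y}{Z}\le20\eps D$ and $\sqrt{\Lambda_K(-Z)}\ge(1-6\eps)\sqrt D$. Thus the event $\Omega=\{\Xi<(1-92\eps)D\}$ has probability at most $5e^{-\eps^2D/2}$.

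Put $\vartheta=e^{-\eps^2D/4}$. By Markov's inequality, with probability at least $1-6\vartheta$ the point $u$ satisfies $\Pr(\Omega\mid u)\le\vartheta$ and $|u|\le2\sqrt n$. Fix such a $u$. We always have $\Xi\ge-4(\sqrt n+|y|)|Z|$, and the right side has conditional second moment at most $Cn^2$. Lemma~\ref{lem:resample}(iv) and the Cauchy--Schwarz inequality give
\[
q(u)\ge(1-92\eps)D-\vartheta D-Cn\sqrt\vartheta-4\eps D.
\]
The hypothesis says that $n\sqrt\vartheta\le\eps D$, which proves (a).

(b) Let $z_0$ minimize $z\mapsto\E\,d(u,z)$, and let $R$ be the minimum. Lemma~\ref{lem:comparison} gives $R\ge\sqrt D/2$. By concentration, $d(u,z_0)\le2R$ with probability at least $1-e^{-R^2/2}\ge1/2$. On the other hand, any $d$-ball of radius $R/2$ contains $u$ with probability at most $e^{-R^2/8}$. A maximal $R/2$-separated subset of $\{z:d(z,z_0)\le2R\}$ therefore has at least $\frac12e^{R^2/8}$ points.

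Define the nonnegative $1$-Lipschitz function
\[
N_y(w)=\frac1{5R}\max\{\ip\xi w:\ \xi\in V_y-y,\ |\xi|\le5R\}.
\]
Suppose that $d(y,z_0)\le3R$, and replace each of the separated points by a representative of its orbit closest to $y$. These representatives lie in $V_y$, are within $5R$ of $y$, and are at least $R/2$ apart. By Sudakov's inequality, $\E[N_y(-Z^\perp)\mid y]\ge4c_1R$ for an absolute $c_1>0$.

Take $\eps_0\le c_1/8$. By concentration and~\eqref{eq:reverse}, except with probability $Ce^{-cD}$ we have $d(y,z_0)\le3R$ and
\[
N_y(-Z)\ge3c_1R-4\eps\sqrt D\ge2c_1R.
\]
By Markov's inequality, $\E[N_y(-Z)\mid u]\ge c_1R$ except with probability $Ce^{-cD}$.

Fix such a $u$. For $\xi\in V_y-y$, Lemma~\ref{lem:resample}(iii) gives $\ip\xi{-Z}\le|\xi||s|+\ip y{Z-s}$. By Lemma~\ref{lem:resample}(i), $\E[\ip y{Z-s}\mid u]=\sigma(n-q(u))\le\eps D$. Hence
\[
\sqrt{q(u)}\ge\E[\,|s|\mid u]\ge c_1R-\frac{\eps D}{5R}\ge\frac{c_1R}2\ge\frac{c_1}4\sqrt D.\qedhere
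\]
\end{proof}

\section{From One Cell to All Small Scales}\label{app:propagation}

The next lemma is deterministic. Its tolerance $r$ does not depend on the scale $t$, which is what allows a finite net to control arbitrarily close pairs.

\begin{lemma}\label{lem:propagation}
Let $0<\alpha\le W$, $0<\eps\le1/2$ and $0<\sigma\le1$. Put $\ell=\frac18\eps\sigma(\alpha/W)^3$ and $r=\eps\alpha\ell$. Suppose that $|w|,|w'|\le W$ and
\[
\Lambda_{K_u}(w)\ge\alpha^2,\qquad|a-u-\ell w|\le r,\qquad|a-u-\ell w'|\le r.
\]
Then $d(a,a+tw')\ge(1-3\eps)\alpha t$ for all $0\le t\le\ell$.
\end{lemma}

\begin{proof}
Choose $\zeta\in K_u$ with $2\ip\zeta w\ge\alpha^2+|\zeta|^2$. Then $\ip\zeta w\ge\alpha|\zeta|$ and $|\zeta|\ge\alpha^2/(2W)$. The point $z=u+\sigma\zeta$ lies in $V_u$, so $\rho:=d(u,z)=\sigma|\zeta|$. By the choice of $\ell$,
\[
\ell W^2/\rho\le\eps\alpha/4.
\]
In particular $|a-u|\le\ell W+r\le2\ell W\le\rho/2$, and so $\rho':=d(a,z)\ge\rho/2$.

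We use the inequality $|\xi-e|\le|\xi|-\ip\xi e/|\xi|+|e|^2/(2|\xi|)$, valid for $\xi\ne0$, twice. First,
\begin{equation}\label{eq:drop}
\rho'\le|\sigma\zeta-\ell w|+r\le\rho-\ell\alpha+\ell\eps\alpha/8+r.
\end{equation}
Second, let $\theta$ be the unit vector from $a$ toward a nearest point of the orbit $Gz$. For $|t|\le\ell$,
\begin{equation}\label{eq:semiconcave}
d(a+tw',z)\le\rho'-t\ip\theta{w'}+|t|\eps\alpha/4.
\end{equation}
At $t=-\ell$, the left side of~\eqref{eq:semiconcave} is at least $\rho-r$. Together with~\eqref{eq:drop}, this gives
\[
\ip\theta{w'}\ge\alpha-\tfrac38\eps\alpha-2r/\ell=(1-\tfrac{19}8\eps)\alpha.
\]
For $0\le t\le\ell$, the triangle inequality and~\eqref{eq:semiconcave} now give
\[
d(a,a+tw')\ge\rho'-d(a+tw',z)\ge(1-3\eps)\alpha t.\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:generic} and~\ref{thm:smoothed}}\label{app:main}

We treat two settings together. In both, $B=\Phi+A$, where $\Phi$ is deterministic and $A$ is a Gaussian matrix with $n$ rows.

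\paragraph{Setting I (generic data).} Let $\Phi=0$, $\delta=1$ and $U=S^\sharp$. Let $\mathcal T$ be the set of pairs $(x,v)\in U\times U$ with $x\perp v$.

\paragraph{Setting II (perturbed data).} We work in $\R^{n+1}$ and include $b$ as the last column of $A$. Let $\Phi=(\sqrt n/\delta)[I\;\,0]$, so that $P(x)=\delta B(x,1)/\sqrt n$. With $S_1=\{\lambda x:0\le\lambda\le1,\ x\in S^\sharp\}$, let
\[
U=S_1\times\{0,1\},\qquad\mathcal T=(S_1\times\{1\})\times(S^\sharp\times\{0\}).
\]
For $(x,v)\in\mathcal T$ and $0\le t\le1$, we can write $x-tv=(x',1)$ with $|x'|\le2$. Hence
\begin{equation}\label{eq:transverse}
\dist\big(v,\R(x-tv)\big)^2\ge1-\frac{|x'|^2}{1+|x'|^2}\ge\frac15.
\end{equation}

In both settings $\mathcal N(U,\eta)\le(C/\eta)^{2k}$ for $0<\eta\le1$. Also $|v|=1$ and $|x-tv|\ge1$ for all $(x,v)\in\mathcal T$ and all $t$.

\begin{proposition}\label{prop:core}
There are absolute constants $c,C_1,c_2,\eps_1>0$ with the following property. Let $0<\eps\le\eps_1$ and suppose that $k\log\frac n{\eps\delta D}\le c\eps^2D$. Put $\alpha=(1-C_1\eps)\sqrt D$ in Setting I and $\alpha=c_2\sqrt D$ in Setting II. With probability at least $1-e^{-c\eps^2D}$,
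\begin{align}
\big||Ax|-\sqrt n|x|\big|&\le\eps\sqrt D&&\text{for all }x\in U,\label{eq:norms}\\
d\big(B(x-tv),B(x+tv)\big)&\ge2t(1-3\eps)\alpha&&\text{for all }(x,v)\in\mathcal T,\ 0<t\le1.\label{eq:core}
\end{align}
\end{proposition}

\begin{proof}
The constants $C_1$ and $c_2$ are fixed in Steps 1 and 2. We take $\eps_1\le\min\{\eps_0,c_0/4,1/(2C_1)\}$. For small $c$, the hypothesis of Lemma~\ref{lem:q} holds, $\eps\sqrt D\ge1$, and $D\ge12$.

Let $W=3\sqrt n/\delta$ and $\sigma=\eps D/n$, take $\ell$ and $r$ as in Lemma~\ref{lem:propagation}, and put
\[
t_0=\frac r{2W},\qquad\eta=\frac{\eps\alpha t_0}{8W}.
\]
Then $\log(C/\eta)\le C\log\frac n{\eps\delta D}$. By choosing $c$ small, we can therefore make $k\log(C/\eta)$ an arbitrarily small multiple of $\eps^2D$.

\emph{Step 1: one pair.} Fix $(x,v)\in\mathcal T$ and $0<t\le1$. We claim that, except with probability $e^{-c\eps^2D}$,
\begin{equation}\label{eq:onepair}
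d\big(B(x-tv),B(x+tv)\big)\ge2t\alpha.
\end{equation}
In Setting I, comparing covariances shows that the pair has the law of
\[
\big(\sqrt{1-t^2}\,Z''+\sqrt2\,tZ,\ \sqrt{1-t^2}\,Z''+\sqrt2\,tZ'\big),
\]
where $Z''$ is a third independent standard Gaussian vector. Condition on $Z''$. By homogeneity of $d$ and Lemma~\ref{lem:comparison}, the distance stochastically dominates $\sqrt2\,t\,d(Z,Z')$. So~\eqref{eq:conc} gives~\eqref{eq:onepair} if $C_1\ge2$.

In Setting II, condition on $B(x-tv)$. Then $B(x+tv)$ is Gaussian with covariance $\tau^2I$, where $\tau\ge2t/\sqrt5$ by~\eqref{eq:transverse}. By Lemma~\ref{lem:comparison}, the distance has conditional mean at least $\tau\sqrt D/2$. It is therefore at least $\tau\sqrt D/4$ except with probability $e^{-D/32}$. This gives~\eqref{eq:onepair} if $c_2\le1/9$.

\emph{Step 2: one cell.} Fix $(x,v)\in\mathcal T$ and let $u=B(x-\ell v)$. We claim that, except with probability $Ce^{-c\eps^2D}$,
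\begin{equation}\label{eq:onecell}
\Lambda_{K_u}(Bv)\ge\alpha^2.
\end{equation}
The vector $\hat u=u/|x-\ell v|$ is Gaussian with identity covariance, and it is centered in Setting I. Since $|x-\ell v|\ge1$, we have $K_u\supset K_{\hat u}$. Given $\hat u$, the vector $Bv$ has the law of $w_0+\tau Z$, where $w_0$ depends only on $\hat u$ and $\tau=\dist(v,\R(x-\ell v))\le1$. By Lemma~\ref{lem:resample}(ii) and~\eqref{eq:conc}, except with probability $e^{-\eps^2D/2}$,
\[
\sqrt{\Lambda_{K_u}(Bv)}\ge\tau\big(\sqrt{q(\hat u)}-2\eps\sqrt D\big).
\]
In Setting I, $\tau=(1+\ell^2)^{-1/2}\ge1-\eps$, and Lemma~\ref{lem:q}(a) gives~\eqref{eq:onecell} for a large enough absolute $C_1$. In Setting II, $\tau\ge1/\sqrt5$, and Lemma~\ref{lem:q}(b) gives~\eqref{eq:onecell} if $c_2\le c_0/(2\sqrt5)$.

\emph{Step 3: a net.} Choose $\mathcal T_0\subset\mathcal T$ of size at most $(C/\eta)^{4k}$ that approximates both components of every pair in $\mathcal T$ to within $\eta$. By a union bound, except with probability $Ce^{-c\eps^2D}$, the bounds~\eqref{eq:onepair} and~\eqref{eq:onecell} hold for all pairs in $\mathcal T_0$ and all $t$ in the grid $\{1,1-\eta,1-2\eta,\dots\}\cap(0,1]$.

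By Dudley's inequality, $\omega(U)\le C\sqrt k$. Likewise, the set of differences $x-x'$ with $x,x'\in U$ and $|x-x'|\le\eta$ has width at most $C\eta\sqrt{k\log(C/\eta)}$. Apply~\eqref{eq:deviation} to both sets, with $t$ a small multiple of $\eps\sqrt D$. Except with probability $4e^{-c\eps^2D}$, we obtain~\eqref{eq:norms}, and $|A(x-x')|\le2\eta\sqrt n$ for all these differences. Consequently
\[
|Bv|\le W\ \text{ for }(x,v)\in\mathcal T,\qquad|B(x-x')|\le\eta W\ \text{ for }x,x'\in U\text{ with }|x-x'|\le\eta.
\]
Since $\eps^2D$ is large, all these events hold together with probability at least $1-e^{-c\eps^2D}$ after decreasing $c$.

\emph{Step 4: all pairs.} Assume the events of Step 3. Let $(x,v)\in\mathcal T$, and let $(x_0,v_0)\in\mathcal T_0$ approximate it.

If $t_0\le t\le1$, choose a grid point $t'\in[t,t+\eta]$. Then $|B(x\pm tv)-B(x_0\pm t'v_0)|\le3\eta W$. The distance in~\eqref{eq:core} is thus at least $2t\alpha-6\eta W\ge2t(1-\eps)\alpha$.

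If $0<t<t_0$, set
\[
u=B(x_0-\ell v_0),\qquad w=Bv_0,\qquad w'=Bv,\qquad a=B(x-tv).
\]
Then $|a-u-\ell w|\le(\eta+t)W$ and $|a-u-\ell w'|\le(2\eta+t)W$, and both bounds are at most $r$. Also $2t\le r/W\le\ell$. By~\eqref{eq:onecell}, Lemma~\ref{lem:propagation} applies with increment $2t$ and gives~\eqref{eq:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Apply Proposition~\ref{prop:core} in Setting II with $\eps=\eps_1$. For distinct $x,y\in S$, the points $(x,1)$ and $(y,1)$ have the form $x_1\pm tv$, with $(x_1,v)\in\mathcal T$ and $t=|x-y|/2\le1$. Multiplying~\eqref{eq:core} by $\delta/\sqrt n$ gives the lower bound. By~\eqref{eq:norms}, we have $|P(x)-x|\le(\sqrt2+\eps_1)\delta\le2\delta$ and $|P(x)-P(y)|\le3|x-y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
It suffices to prove the theorem for $\eps\le\eps_1$ and with $1-C\eps$ in place of $1-\eps$ in~\eqref{eq:main}. Dividing $\eps$ by a constant then changes only $c$.

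We first reduce to the case $-I\in G$. The group $G\cup(-G)$ has orbit distance $\min\{d(a,b),d(a,-b)\}\le d(a,b)$. Let $D'\le D$ be its spread. The two variables $d(Z,\pm Z')/\sqrt2$ have the same mean, which is at least $\sqrt D-1$, and each has variance at most $1$. Their minimum therefore has mean at least $\sqrt D-2$. Hence $\sqrt{D'}\ge\sqrt D-2\ge(1-\eps)\sqrt D$, and we may replace $G$ by $G\cup(-G)$.

Apply Proposition~\ref{prop:core} in Setting I. Inequality~\eqref{eq:norms} implies~\eqref{eq:isometry}. To prove~\eqref{eq:main}, let $x,y\in S$. Both sides are unchanged if $y$ is replaced by $-y$, so we may assume that $\ip xy\ge0$. If $x$ and $y$ are linearly dependent, then $d(Ax,Ay)\ge\big||Ax|-|Ay|\big|=|Ax-Ay|$, and~\eqref{eq:norms} suffices.

Otherwise, let $\hat x=x/|x|$ and $\hat y=y/|y|$. The unit vectors in the directions $\hat x+\hat y$ and $\hat x-\hat y$ form a pair in $\mathcal T$. Taking $t=|\hat x-\hat y|/|\hat x+\hat y|\le1$ in~\eqref{eq:core} and rescaling gives
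\begin{equation}\label{eq:unit}
d(A\hat x,A\hat y)\ge(1-C\eps)\sqrt D\,|\hat x-\hat y|.
\end{equation}

It remains to restore the lengths. On the plane spanned by $x$ and $y$, write $|Az|=|Mz|$ with $M$ symmetric and positive definite. By~\eqref{eq:norms}, $\|M-\sqrt nI\|\le\eps\sqrt D$. The function $z\mapsto|Az|-\sqrt n|z|$ on this plane has gradient
\[
(M-\sqrt nI)\frac{Mz}{|Mz|}+\sqrt n\Big(\frac{Mz}{|Mz|}-\frac z{|z|}\Big),
\]
so it is $3\eps\sqrt D$-Lipschitz. Thus
\begin{gather}
\big||A\hat x|-|A\hat y|\big|\le3\eps\sqrt D\,|\hat x-\hat y|,\label{eq:radial1}\\
\big||Ax|-|Ay|-\sqrt n(|x|-|y|)\big|\le3\eps\sqrt D\,|x-y|.\label{eq:radial2}
\end{gather}
Define $e(a,b)\ge0$ by $e(a,b)^2=2|a||b|-2\max_g\ip a{gb}$. Then $d(a,b)^2=(|a|-|b|)^2+e(a,b)^2$, and $e(a,b)^2$ is positively homogeneous in each argument. By~\eqref{eq:unit} and~\eqref{eq:radial1},
\[
e(Ax,Ay)=\sqrt{|x||y|}\;e(A\hat x,A\hat y)\ge(1-C\eps)\sqrt{D|x||y|}\;|\hat x-\hat y|.
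\]
Using~\eqref{eq:radial2}, the triangle inequality in $\R^2$, and $n\ge D$, we conclude that
\[
d(Ax,Ay)\ge(1-C\eps)\sqrt D\,\Big((|x|-|y|)^2+|x||y|\,|\hat x-\hat y|^2\Big)^{1/2}-3\eps\sqrt D\,|x-y|.
\]
The expression in the large parentheses equals $|x-y|^2$, which proves~\eqref{eq:main}.

Finally, suppose that $S$ is finite. The argument used~\eqref{eq:core} for at most $|S|^2$ fixed triples, and for these Step~1 and a union bound suffice. It also used~\eqref{eq:norms}, which follows from~\eqref{eq:deviation} because $S$ has complexity $2+2\log|S|$. Both require only $\log|S|\le c\eps^2D$.
\end{proof}

\end{document}
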